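# ON THE NUMBER OF PERTURBED ITERATIONS NEEDED FOR FINITE CONVERGENCE IN THE CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for convex inequalities with a Slater point are usually made finitely convergent by tightening the inequalities at every iteration. We ask how many iterations have to be perturbed. For Fejér monotone algorithms in $\mathbb R^n$ whose linear rate is uniform under small perturbations, the answer is $n$. It suffices to apply $n$ perturbations, as small as one wishes, provided that they decrease fast enough and are far enough apart, in terms of constants of the problem and the algorithm. On some problems $n-1$ perturbations fail however they are chosen. We also give a dimension free count, and find all null sequences of parameters, monotone or not, which make the simultaneous subgradient projection method finitely convergent on every problem with a Slater point.

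## 1. Introduction

Given convex functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$, the Convex Feasibility Problem (CFP) asks for a point in the set $Q$ of solutions of

$$g_i(x)\le 0\qquad(1\le i\le m).\tag{1}$$

Large systems of this kind are commonly treated with row-action methods [6], whose iterates may approach $Q$ without ever entering it. If (1) has a Slater point, i.e. a point where all the inequalities are strict, this can be remedied by applying iteration $k$ to the system

$$g_i(x)+\varepsilon_k\le 0\qquad(1\le i\le m).\tag{2}$$

Iusem and Moledo [11] proved that some iterate then lies in $Q$, provided that the algorithm is Fejér monotone, its linear rate does not deteriorate under the perturbation, and $\varepsilon_k$ decreases to zero with $\sum\varepsilon_k=\infty$. Particular methods were treated in [5], [7], [8], [10]. For projection methods with relaxation parameters $\alpha_k$, the conditions $\varepsilon_k\to0$, $\sum\alpha_k\varepsilon_k=\infty$ are sufficient ([4], [12]; see also [3]). Kolobov, Reich and Zalas [13] admit summable parameters, under regularity assumptions, if they decrease monotonically and more slowly than every geometric sequence.

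In these results the perturbation is present throughout the computation. Say that iteration $k$ is *perturbed* if $\varepsilon_k>0$. We study how many perturbed iterations are needed. Special algorithms need none, like the reflection method for linear inequalities [14], but our question concerns the whole class considered in [11]. The argument of [4], [12] adds up the progress made toward an interior point. The count which it gives grows without bound when the perturbations become small or the problem becomes ill conditioned.

We prove that, for this class and under the Slater condition, $n$ perturbed iterations are enough, whatever the conditioning, the rate or the number of constraints. The perturbations may be arbitrarily small. Each has to be much smaller than the preceding one, and they must be separated by enough unperturbed iterations. Both requirements are explicit in terms of constants of the problem and the algorithm. In the cyclic subgradient projection method only $n$ single row steps have to be altered.

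If $Q$ contains a ball of radius $r$, centered at a Slater point within distance $R$ of the starting point, then $n$ can be replaced by $\lfloor R^2/r^2\rfloor$, also in Hilbert space. For differentiable constraints in $\mathbb R^n$ it can be replaced by $m$, with constants which are not explicit. The count $n$ is optimal, and so is $\min\{n,\lfloor R^2/r^2\rfloor\}$ when $R^2/r^2$ is not an integer. In contrast with the slow decrease required in earlier work, it is the fast decrease of the parameters which makes these counts possible.

When the constants are unknown, a preassigned sequence needs infinitely many nonzero terms, but they may be arbitrarily sparse. A null sequence works for all these algorithms and problems if and only if $\limsup\varepsilon_k^{1/k}=1$. For the simultaneous method with arbitrary $\alpha_k\in[0,2]$ we find a necessary and sufficient condition which contains the parameter conditions of both [12] and [13]. Those papers also allow more general operators, controls and an additional constraint set, which we do not consider.

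The proofs use the fact that displacements of the iterates are approximate normals to $Q$. In asymptotic form this idea appears in [2] and, for perturbed sequences, in the work of Arakcheev and Bauschke [1], which is the closest to ours in technique. What we add is that well separated perturbations produce approximate normals at nearly right or obtuse angles to each other, so that they can be counted.

## 2. Convergence Results

We work in a real Hilbert space $H$ of dimension $n\le\infty$. The $g_i$ are convex and Lipschitz on bounded sets (the latter is automatic if $n<\infty$). Let $f=\max_i g_i$, $Q_\varepsilon=\{x:f(x)+\varepsilon\le0\}$ and $Q=Q_0$. Fix a starting point $x^0\notin Q$, a Slater point $z$ and positive numbers $\delta,r,R$ such that

$$f(z)\le-\delta,\qquad B(z,r)\subset Q,\qquad \|x^0-z\|\le R,$$

where $B(z,r)$ is the closed ball. Let $\kappa=R/r>1$, and let $L$ be a Lipschitz constant of all the $g_i$ on $B(z,2R)$.

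Consider a sequence $\{x^k\}$ and parameters $0\le\varepsilon_k\le\delta/2$, which may depend on the iterates. When $\varepsilon_k\to0$, the upper bound is obtained by discarding finitely many iterations. Convergence is *finite* if $x^k\in Q$ for some $k$. Let

$$d_k=\operatorname{dist}(x^k,Q),\qquad s_k=\|x^{k+1}-x^k\|,\qquad a_k=R\varepsilon_k/\delta .$$

We use the following assumptions.

(a) $\|x^{k+1}-y\|\le\|x^k-y\|$ for all $k$ and all $y\in Q_{\varepsilon_k}$.

(b₁) There exists $c\in(0,1]$ such that $s_k\ge c(d_k+a_k)$ whenever $x^k\notin Q$.

(b₂) For given numbers $\omega_k\ge0$, there exists $c\in(0,1]$ such that $s_k\ge c\,\omega_k(d_k+a_k)$ whenever $x^k\notin Q$.

Condition (b₂) implies (b₁) when the $\omega_k$ are bounded away from zero.

**Lemma 1.** If (a) holds, then $\{x^k\}$ stays in $B(z,R)$ and converges to a point $x^\infty$. For $k<l\le\infty$, let $v=x^k-x^l$ and $b=\sup_{k\le j<l}a_j$. Then

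(i) $\sum_{k\le j<l}s_j\le2\kappa\|v\|$;

(ii) $d_l\le d_k+b$ and $\|v\|\le2(d_k+b)$;

(iii) $\langle v,y-x^l\rangle\le4(d_k+b)\|v\|$ for all $y\in Q$.

*Proof.* By convexity, $B(z,r/2)\subset Q_{\delta/2}\subset Q_{\varepsilon_j}$. Suppose that $x'\ne x$ is no farther than $x$ from any point of this ball. Using the point $z+\frac r2\frac{x-x'}{\|x-x'\|}$ we get the well known inequality

$$r\|x-x'\|\le\|x-z\|^2-\|x'-z\|^2.\tag{3}$$

Hence the iterates stay in $B(z,R)$ and $\sum s_j<\infty$, so they converge. Summing (3) and using $\|x^k-z\|^2-\|x^l-z\|^2\le2R\|v\|$ gives (i).

Let $\tau=b/R\le1/2$. For $y\in Q$, the point $y_\tau=(1-\tau)y+\tau z$ lies in $Q_{\varepsilon_j}$ for $k\le j<l$. So

$$\|x^l-y_\tau\|\le\|x^k-y_\tau\|.\tag{4}$$

If $y$ is the projection of $x^k$ onto $Q$, the right hand side is at most $d_k+b$, and (ii) follows. For any $y\in Q$, (4) says that $\langle v,y_\tau-x^l\rangle\le\|v\|^2/2$. Therefore

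$$(1-\tau)\langle v,y-x^l\rangle\le\|v\|^2/2+b\|v\|,$$

and $\langle v,y-x^l\rangle\le(\|v\|+2b)\|v\|$. Now (iii) follows from (ii). ∎

We verify the assumptions for the algorithms of [11] and for the following subgradient projection scheme. Iteration $k$ leads from $y^0=x^k$ to $x^{k+1}$ through finitely many inner steps

$$y^{j+1}=y^j-\sum_{i=1}^m\lambda_{ij}\frac{(g_i(y^j)+e_{ij})^+}{\|t_{ij}\|^2}\,t_{ij},\qquad t_{ij}\in\partial g_i(y^j),\tag{5}$$

where $\lambda_{ij}\ge0$, $\sum_i\lambda_{ij}\le2$ and $0\le e_{ij}\le\varepsilon_k$. Terms with $t_{ij}=0$ are omitted. When $x^k\notin Q$ we require, for a number $\omega_k\in[0,2]$:

1) some pair $(i,j)$ has $\lambda_{ij}\ge\omega_k$ and $g_i(x^k)=f(x^k)$;

2) some pair $(i,j)$ has $\lambda_{ij}\ge\omega_k$, $g_i(y^j)>0$ and $e_{ij}=\varepsilon_k$.

This includes a step on the most violated constraint, and a cyclic sweep in which only the first violated constraint is perturbed. It also includes the simultaneous method (cf. [10])

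$$x^{k+1}=x^k-\alpha_k\sum_{i=1}^m\pi_i\frac{(g_i(x^k)+\varepsilon_k)^+}{\|t_i^k\|^2}\,t_i^k,\qquad t_i^k\in\partial g_i(x^k),\tag{6}$$

where $\alpha_k\in[0,2]$, $\pi_i>0$ and $\sum\pi_i=1$. Here $\omega_k=\alpha_k\min_i\pi_i$.

**Lemma 2.**

(i) If (a) holds and $\operatorname{dist}(x^{k+1},Q_{\varepsilon_k})\le(1-\omega_k)\operatorname{dist}(x^k,Q_{\varepsilon_k})$ for all $k$, with $\omega_k\in[0,1]$, then (b₂) holds with $c=\delta/(LR)$.

(ii) Scheme (5) satisfies (a), and (b₂) with $c=\delta/(8\kappa LR)$.

*Proof.* Let $x^k\in B(z,R)\setminus Q$. The point $x^k+\tau(z-x^k)$ with $\tau=f(x^k)/(f(x^k)+\delta)$ belongs to $Q$. Hence

$$d_k\le\frac R\delta f(x^k),\qquad d_k+a_k\le\frac R\delta\bigl(f(x^k)+\varepsilon_k\bigr).\tag{7}$$

(i) The projection of $x^k$ onto $Q_{\varepsilon_k}$ lies in $B(z,R)$. So $s_k\ge\omega_k\operatorname{dist}(x^k,Q_{\varepsilon_k})\ge\omega_k(f(x^k)+\varepsilon_k)/L$, and (7) applies.

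(ii) If $g_i(y^j)+e_{ij}\le0$, let $h_{ij}=0$. Otherwise $g_i(y^j)>g_i(z)$, so $t_{ij}\neq0$, and we let $h_{ij}=(g_i(y^j)+e_{ij})/\|t_{ij}\|$. This is the distance from $y^j$ to the half-space

$$\{y:g_i(y^j)+e_{ij}+\langle t_{ij},y-y^j\rangle\le0\}\supset Q_{\varepsilon_k}.$$

Reflection in its boundary moves $y^j$ by $2h_{ij}$ and does not increase the distance to any point of $Q_{\varepsilon_k}$. The point $y^{j+1}$ is a convex combination of $y^j$ and these reflections, the latter with weights $\lambda_{ij}/2$. This gives (a). By (3) and the convexity of $\|\cdot\|^2$, it also gives

$$\Lambda:=\sum_{i,j}\lambda_{ij}h_{ij}\le\frac{\|x^k-z\|^2-\|x^{k+1}-z\|^2}{r}\le2\kappa s_k .$$

Let $x^k\notin Q$. Since $\|y^j-x^k\|\le\Lambda$, the pair in 1) yields $\omega_kf(x^k)\le\omega_kL(h_{ij}+\Lambda)\le3L\Lambda$. The pair in 2) yields $\omega_k\varepsilon_k\le L\Lambda$. Add these and use (7). ∎

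By part (i), an algorithm satisfying the hypotheses (a), (b), (c₁) of [11] satisfies our (a) and (b₁) for all sufficiently small parameters, zero included.

The number of perturbed iterations will come from the following property of an integer $p\ge1$ and a number $\theta\in(0,1]$.

(N) There do not exist a point $w\in B(z,R)$ with $\operatorname{dist}(w,Q)\le\theta r$ and unit vectors $u_1,\dots,u_{p+1}$ such that

$$\langle u_j,y-w\rangle\le\theta r\quad(y\in Q),\qquad\langle u_i,u_j\rangle\le2\theta\quad(i\ne j).\tag{8}$$

For $n<\infty$, let $\iota(Q)$ be the largest number of unit outer normals to $Q$, at one and the same point, whose pairwise inner products are nonpositive.

**Lemma 3.** Property (N) holds in each of the following cases:

(i) $p=n<\infty$ and $\theta=\dfrac1{5\kappa^2}$;

(ii) $p=\lfloor\kappa^2\rfloor$ and $\theta=\dfrac15\Bigl(\dfrac1{\kappa^2}-\dfrac1{p+1}\Bigr)$;

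(iii) $n<\infty$, $p=\iota(Q)$ and $\theta$ is small enough, depending on $Q,z,r,R$.

*Proof.* Suppose that $w$ and $u_1,\dots,u_{p+1}$ exist. Taking $y=z+ru_j$ in (8) gives $\langle u_j,w-z\rangle\ge(1-\theta)r$. Let $\nu=(1-\theta)/\kappa$, so that $\nu^2\ge\kappa^{-2}-2\theta$. Since $\|w-z\|\le R$,

$$\Bigl\|\sum\beta_ju_j\Bigr\|\ge\nu\sum\beta_j\qquad\text{whenever all }\beta_j\ge0.\tag{9}$$

(i) The $u_j$ are linearly dependent. Separating the coefficients by sign, we get a vector

$$v=\sum_{j\in I}\beta_ju_j=\sum_{j\in J}\beta_ju_j,$$

where $\beta_j>0$ and $I,J$ are disjoint and not both empty. By (9), $v\ne0$, so neither is empty. Let $A,A'$ be the sums of the $\beta_j$ over $I$ and over $J$. By (9), and by taking the inner product of the two expressions for $v$,

$$\nu^2AA'\le\|v\|^2\le2\theta AA'.$$

Thus $5\theta=\kappa^{-2}\le4\theta$, a contradiction.

(ii) Take all $\beta_j=1$ in (9). Then $\nu^2(p+1)^2\le(p+1)+2\theta p(p+1)$. So $\nu^2\le\frac1{p+1}+2\theta$, and again $5\theta\le4\theta$.

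(iii) If (N) fails for arbitrarily small $\theta$, compactness gives a point of $Q$ with $p+1$ unit outer normals whose pairwise inner products are nonpositive. This contradicts the definition of $\iota(Q)$. ∎

The computation in (ii) resembles Novikoff's perceptron bound [15]. The one in (i) is a quantitative form of the classical fact that vectors in an open half-space with pairwise nonpositive inner products are linearly independent [9, Section 10.1].

That fact gives $\iota(Q)\le n$. It also gives $\iota(Q)\le m$ when the $g_i$ are differentiable, because under the Slater condition the normal cones of $Q$ are then generated by the gradients of the active constraints [16, Section 23]. If $Q$ has only one unit outer normal at each boundary point, then $\iota(Q)=1$.

From now on $(p,\theta)$ is any pair satisfying (N).

**Lemma 4.** Assume (a). Let $k_1<\dots<k_p<l\le\infty$, and put $\rho_0=r$, $\rho_j=\|x^{k_j}-x^l\|$ and $b_j=\sup_{k_j\le k<l}a_k$. If

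$$0<d_{k_j}\le\theta\rho_j\quad\text{and}\quad4(d_{k_j}+b_j)\le\theta\rho_i\qquad(0\le i<j\le p),\tag{10}$$

then $x^l\in\operatorname{int}Q$.

*Proof.* Suppose that $w=x^l\notin\operatorname{int}Q$. Since $\operatorname{int}Q\neq\emptyset$, there is a unit vector $u_{p+1}$ with $\langle u_{p+1},y-w\rangle\le0$ for all $y\in Q$. For $j\le p$ let $u_j=(x^{k_j}-w)/\rho_j$. By Lemma 1(iii) and (10),

$$\langle u_j,y-w\rangle\le\theta\rho_i\qquad(y\in Q,\ 0\le i<j\le p+1).$$

The case $i=0$ is the first part of (8). For $i\ge1$, let $y$ be the projection of $x^{k_i}$ onto $Q$. Then

$$\rho_i\langle u_j,u_i\rangle=\langle u_j,x^{k_i}-y\rangle+\langle u_j,y-w\rangle\le d_{k_i}+\theta\rho_i\le2\theta\rho_i,$$

which is the second part of (8). By Lemma 1, $w\in B(z,R)$ and $\operatorname{dist}(w,Q)\le d_{k_1}+b_1\le\theta r$. This contradicts (N). ∎

The first theorem needs no rate of convergence. It asks that each perturbed step be long in comparison with the current distance to $Q$ and with the next perturbation.

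**Theorem 1.** Assume (a) and let $\eta=\theta/(16\kappa)$. Suppose that $\varepsilon_k=0$ for all $k\le k_p$ other than $k_1<\dots<k_p$. Put $h_0=R$ and $h_j=s_{k_j}$. If

$$d_{k_j}\le\eta h_j\quad\text{and}\quad a_{k_j}\le\eta h_{j-1}\qquad(1\le j\le p),\tag{11}$$

then $x^k\in Q$ for some $k\le k_p+1$.

*Proof.* We may assume that all $d_{k_j}>0$. We check (10) with $l=k_p+1$. By Lemma 1(ii), $h_j\le2\eta(h_j+h_{j-1})$. Since $\eta\le1/4$, this gives $h_j\le h_{j-1}$, and hence $b_j\le\eta h_{j-1}$.

By Lemma 1(i), $h_i\le2\kappa\rho_i$ for $i\ge1$, and this also holds for $i=0$. Consequently $d_{k_j}\le2\kappa\eta\rho_j\le\theta\rho_j$. Moreover, for $i<j$,

$$4(d_{k_j}+b_j)\le8\eta h_i\le\theta\rho_i .$$

Lemma 4 applies. ∎

Under (b₁) the perturbations can be fixed in advance.

**Theorem 2.** Assume (a) and (b₁). Let $q=c\theta/(16\kappa)$, $M=\lceil8\kappa/c\rceil$, $\delta_0=\delta$ and $k_0=-1$. Choose numbers $\delta_j$ and indices $k_j$ such that

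$$0<\delta_j\le q\,\delta_{j-1},\qquad k_j-k_{j-1}>M\Bigl\lceil\log_2\frac{2\delta_{j-1}}{q\,\delta_j}\Bigr\rceil\qquad(1\le j\le p).\tag{12}$$

If $\varepsilon_{k_j}=\delta_j$ for $1\le j\le p$, and $\varepsilon_k=0$ for all other $k\le k_p$, then $x^k\in Q$ for some $k\le k_p+1$.

In particular, $\min\{n,\lfloor\kappa^2\rfloor\}$ perturbed iterations suffice, and so do $\iota(Q)$ of them when $n<\infty$.

*Proof.* We may assume that $x^0,\dots,x^{k_p}\notin Q$. Suppose that iterations $k,\dots,k+M-1$ precede $k_p$ and are unperturbed. By Lemma 1(ii) the distance to $Q$ does not increase along them. By (b₁) and Lemma 1(i), (ii),

$$cM\,d_{k+M}\le\sum_{j=k}^{k+M-1}s_j\le4\kappa d_k .$$

So $d_{k+M}\le d_k/2$.

Let $A_j=R\delta_j/\delta$. If $d_{k_{j-1}+1}\le2A_{j-1}$, then the halving just proved and (12) give $d_{k_j}\le qA_j$. Lemma 1(ii) then gives $d_{k_j+1}\le2A_j$. Since $d_0\le R=A_0$, induction shows that $d_{k_j}\le qA_j$ for $1\le j\le p$.

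In the notation of Theorem 1, $q=c\eta$, and $h_j\ge cA_j$ for $0\le j\le p$. So $d_{k_j}\le\eta h_j$ and $a_{k_j}=A_j\le qA_{j-1}\le\eta h_{j-1}$, which is (11). The last assertion follows from Lemma 3. ∎

For instance, in $\mathbb R^n$ we may take $q=c/(80\kappa^3)$, $\delta_j=\delta q^j$ and the shortest gaps allowed by (12). A feasible point is then reached within $n\bigl(1+M\lceil\log_2(2/q^2)\rceil\bigr)$ iterations, of which at most $n$ are perturbed.

If the constants are unknown, take $\varepsilon_k=2^{-j^2}$ for $k=j^4$, and $\varepsilon_k=0$ otherwise. Any $p$ consecutive nonzero terms which are late enough satisfy (12), with the iterations counted from the preceding nonzero term. So convergence is finite. We now consider general null sequences. Let $\ell_k=\sum_{j\ge k}s_j$.

**Lemma 5.** If (a) holds, $\varepsilon_k\to0$ and convergence is not finite, then $\ell_k\le(2\kappa/\theta)\,d_k$ for all large $k$.

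*Proof.* Suppose that $d_k\le\theta\|x^k-x^\infty\|$ for infinitely many $k$. Along these indices $\|x^k-x^\infty\|>0$ and $d_k+\sup_{j\ge k}a_j\to0$. So we can select $k_1,\dots,k_p$ among them, one after another, such that (10) holds with $l=\infty$. Then $x^\infty\in\operatorname{int}Q$, and convergence is finite, a contradiction. Hence $\|x^k-x^\infty\|\le d_k/\theta$ for large $k$, and Lemma 1(i) completes the proof. ∎

With an unspecified constant, Lemma 5 also follows from [1, Theorem 5.10] and Lemma 1(i).

**Theorem 3.** Assume (a), (b₂) and $\varepsilon_k\to0$. Let $W_k=\sum_{j<k}\omega_j$. If

$$\sum_k\omega_k\,\varepsilon_k\,e^{\mu W_k}=\infty\qquad\text{for every }\mu>0,\tag{13}$$

then convergence is finite. In particular, it is finite if (a) and (b₁) hold, $\varepsilon_k\to0$ and $\limsup\varepsilon_k^{1/k}=1$.

*Proof.* Suppose that it is not, and let $\mu=c\theta/(4\kappa)$. By (b₂) and Lemma 5, $\ell_k-\ell_{k+1}\ge2\mu\omega_k\ell_k$ for large $k$. So $\sqrt{\ell_k}\le Ce^{-\mu W_k}$ for a constant $C$. Using (b₂) again,

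$$c\,\omega_ka_ke^{\mu W_k}\le(\ell_k-\ell_{k+1})e^{\mu W_k}\le2C\bigl(\sqrt{\ell_k}-\sqrt{\ell_{k+1}}\bigr).$$

The right hand side is summable, contradicting (13). For $\omega_k\equiv1$, condition (13) says that $\sum\varepsilon_k\zeta^k$ has radius of convergence one. ∎

Thus we may take $\varepsilon_k=1/k$ on any infinite set of indices of density zero, and $\varepsilon_k=0$ elsewhere. This choice also works under condition (c₂) of [11], where the rate for a small parameter $\varepsilon>0$ is only bounded by $1-\varepsilon$. Indeed, by Lemma 2(i) we can then take $\omega_k=\varepsilon_k$ at perturbed iterations and a positive constant at the others, so $W_k$ grows linearly and (13) holds.

Sparse perturbations can also be arranged so as to preserve the rate on linear systems without a Slater point.

**Corollary 1.** Let $\varepsilon_k=\min\{1/k,\ kf(x^k)^+\}$ if $k$ is a power of $2$, and $\varepsilon_k=0$ otherwise.

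(i) If there is a Slater point, and (a), (b₁) hold from some iteration on, then convergence is finite.

(ii) Let (1) be a consistent linear system, with or without a Slater point. Apply (6) with constant $\alpha_k$. If an unperturbed iteration always multiplies the distance to $Q$ by at most $\sigma\in(0,1)$, then $\limsup d_k^{1/k}\le\sigma$.

*Proof.* (i) Otherwise (b₁), Lemma 5 and (7) give $\varepsilon_k=O(f(x^k))$. Then $\varepsilon_k=1/k$ at all large powers of $2$, and Theorem 3 gives a contradiction.

(ii) A perturbed step differs from the unperturbed one by $O(\varepsilon_k)=O(kd_k)$. Hence $d_k\le\sigma^k(Ck)^{1+\log_2k}d_0$ for some $C\ge1$ and all $k\ge1$. ∎

## 3. Optimality Results

All the examples in this section are linear systems with a Slater point. Besides (6) we use the method

$$x^{k+1}=x^k-\tfrac12\bigl(g_i(x^k)+\varepsilon_k\bigr)^+\nabla g_i,\qquad\text{where } g_i(x^k)=f(x^k),\tag{14}$$

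for systems with unit gradients. By Lemma 2, both (14) and (6) with constant positive $\alpha_k$ satisfy (a) and (b₁).

**Theorem 4.**

(i) Let $n<\infty$ and $\alpha\in(0,2]$, with $\alpha<n-\frac12$. There are $n$ linear inequalities in $\mathbb R^n$ with a Slater point, weights $\pi_i$ and a starting point for which (6) with $\alpha_k\equiv\alpha$ does not reach $Q$ before $n$ perturbed iterations have been performed.

(ii) Let $p$ be an integer with $1\le p\le n$, and let $\kappa>\sqrt p$. There are a linear system with a Slater point and a starting point, with $R/r=\kappa$, for which (14) does not reach $Q$ before $p$ perturbed iterations have been performed.

Both statements hold whatever the sizes and the times of the perturbations.

*Proof.* (i) Let $g_1(x)=x_1$ and $g_i(x)=x_i-x_{i-1}$ for $2\le i\le n$. At $x^0=(1,2,\dots,n)$ all $g_i$ equal $1$, and $-x^0$ is a Slater point. Take $\pi_i=\|\nabla g_i\|^2/(2n-1)$, and let $\beta=\alpha/(2n-1)<1/2$.

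Write $g_i$ for the current values and put $v_i=(g_i+\varepsilon_k)^+$, $v_0=v_1$, $v_{n+1}=0$. One iteration replaces $g_i$ by

$$g_i'=g_i+\beta(v_{i-1}-2v_i+v_{i+1}).$$

Suppose that $g_1,\dots,g_j>0$. If $\varepsilon_k=0$, then $g_i'\ge(1-2\beta)g_i>0$ for all $i\le j$. If $\varepsilon_k>0$, then $\varepsilon_k$ cancels from the formula for $i\le j-1$, so the same inequality holds for these $i$. Hence $g_1$ remains positive as long as at most $n-1$ iterations have been perturbed.

(ii) Take orthonormal vectors $t_1,\dots,t_p$ and $g_i(x)=\langle t_i,x\rangle$. Let

$$z=-\sum t_i,\qquad x^0=(\kappa/\sqrt p-1)\sum t_i,\qquad r=\delta=1,\qquad R=\kappa .$$

All $p$ constraints are violated at $x^0$. An iteration changes only one of the values $g_i$, and an unperturbed one merely halves it. ∎

So the count $n$ in Theorem 2 is exact. The count $\min\{n,\lfloor\kappa^2\rfloor\}$ is exact when $\kappa^2$ is not an integer. For integer $\kappa^2\le n$ our upper and lower bounds differ by one.

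The decrease of the parameters cannot be dispensed with, even in the plane, where two perturbed iterations are enough by Theorem 2.

**Example.** Let $g_i(x)=\langle t_i,x\rangle$, where $t_1,t_2\in\mathbb R^2$ are unit vectors with $\langle t_1,t_2\rangle=-\chi$ and $0<\chi<1$. Start (14) at the point where $g_1=g_2=1$. Suppose that all perturbed iterations use the same $\varepsilon>0$ and take place when $f(x^k)\le\varepsilon/2$. The latter is implied by the first condition in (11). We show that at least $1/(4(1-\chi^2))$ of them are needed.

Consider

$$\Phi=\min\{0,\ g_1+\chi g_2,\ g_2+\chi g_1\},$$

which is initially $0$. A step of length $h$, say on the first constraint, preserves $g_2+\chi g_1$ and lowers $g_1+\chi g_2$ by $(1-\chi^2)h$.

After an unperturbed step $g_1>0$, which implies $g_1+\chi g_2\ge\min\{0,g_2+\chi g_1\}$. So such a step neither reaches $Q$ nor lowers $\Phi$. A perturbed step has $h\le\varepsilon$, so it lowers $\Phi$ by at most $(1-\chi^2)\varepsilon$. It ends with $g_1\le-\varepsilon/4$, so if it reaches $Q$, then $\Phi\le-\varepsilon/4$. The bound follows, and it tends to infinity as $\chi\to1$.

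Finally, condition (13) cannot be weakened.

**Theorem 5.** Let $\alpha_k\in[0,2]$ and $\varepsilon_k\ge0$ be given in advance, with $\varepsilon_k\to0$. Method (6) with equal weights converges finitely, for every system (1) with a Slater point and every starting point, if and only if

$$\sum_k\alpha_k\,\varepsilon_k\exp\Bigl(\mu\sum_{j<k}\alpha_j\Bigr)=\infty\qquad\text{for every }\mu>0.\tag{15}$$

When $\inf\alpha_k>0$, this means that $\limsup\varepsilon_k^{1/k}=1$.

*Proof.* Sufficiency follows from Lemma 2(ii) and Theorem 3, since (13) is unaffected by discarding finitely many iterations or by multiplying all $\omega_k$ by a positive constant.

Conversely, suppose that the series has a finite sum $S$ for some $\mu>0$. Let $W_k=\sum_{j<k}\alpha_j$, and take $\nu>0$ with $\nu^2\le\min\{1/4,\mu/2\}$. Consider the two constraints $\nu x_1\pm\sqrt{1-\nu^2}\,x_2\le0$ in $\mathbb R^2$, with Slater point $(-1,0)$. If $x^k=(\xi_k,0)$ with $\xi_k>0$, then $x^{k+1}=(\xi_{k+1},0)$, where

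$$\xi_{k+1}=(1-\nu^2\alpha_k)\xi_k-\nu\alpha_k\varepsilon_k .$$

Since $1-u\ge e^{-2u}$ on $[0,1/2]$, we have $1-\nu^2\alpha_k\ge e^{-\mu\alpha_k}$. Therefore

$$\xi_{k+1}e^{\mu W_{k+1}}\ge\xi_ke^{\mu W_k}-\nu e^{2\mu}\alpha_k\varepsilon_ke^{\mu W_k}.$$

If $\xi_0>\nu e^{2\mu}S$, induction gives $\xi_k>0$ for all $k$, so no iterate is feasible.

If $\inf\alpha_k>0$, then $W_k$ lies between two positive multiples of $k$, and the last assertion follows from the root test. ∎

## References

[1] Arakcheev, A., Bauschke, H.H., *Fejér and Fejér\* monotonicity: new results and limiting examples*. arXiv:2512.17039 (2025).

[2] Bauschke, H.H., Krishan Lal, M., Wang, X., *Directional asymptotics of Fejér monotone sequences*. arXiv:2106.15037 (2021).

[3] Bauschke, H.H., Tung, T.T., *Finite convergence of a generalized perceptron algorithm*. arXiv:2604.22265 (2026).

[4] Bauschke, H.H., Wang, C., Wang, X., Xu, J., *On the finite convergence of a projected cutter method*. J. Optim. Theory Appl. 165: 901-916 (2015).

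[5] Behling, R., Bello-Cruz, Y., Iusem, A.N., Liu, D., Santos, L.-R., *A finitely convergent circumcenter method for the convex feasibility problem*. SIAM J. Optim. 34: 2535-2556 (2024).

[6] Censor, Y., *Row-action methods for huge and sparse systems and their applications*. SIAM Rev. 23: 444-466 (1981).

[7] Censor, Y., Chen, W., Pajoohesh, H., *Finite convergence of a subgradient projections method with expanding controls*. Appl. Math. Optim. 64: 273-285 (2011).

[8] De Pierro, A.R., Iusem, A.N., *A finitely convergent "row-action" method for the convex feasibility problem*. Appl. Math. Optim. 17: 225-235 (1988).

[9] Humphreys, J.E., *Introduction to Lie Algebras and Representation Theory*. Springer (1972).

[10] Iusem, A.N., Moledo, L., *A finitely convergent method of simultaneous subgradient projections for the convex feasibility problem*. Mat. Apl. Comput. 5: 169-184 (1986).

[11] Iusem, A.N., Moledo, L., *On finitely convergent iterative methods for the convex feasibility problem*. Bol. Soc. Brasil. Mat. 18: 11-18 (1987).

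[12] Kolobov, V.I., Reich, S., Zalas, R., *Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems*. arXiv:1905.05660 (2019).

[13] Kolobov, V.I., Reich, S., Zalas, R., *Finitely convergent iterative methods with overrelaxations revisited*. arXiv:2102.00471 (2021).

[14] Motzkin, T.S., Schoenberg, I.J., *The relaxation method for linear inequalities*. Canadian J. Math. 6: 393-404 (1954).

[15] Novikoff, A.B.J., *On convergence proofs on perceptrons*. Proc. Sympos. Math. Theory of Automata 12: 615-622 (1962).

[16] Rockafellar, R.T., *Convex Analysis*. Princeton University Press (1970).
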